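# Regret and Tube Complexity in Adaptive Model Predictive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adaptive Model Predictive Control (MPC) with polytopic tubes. The regret guarantee of Self-Tuning Tube-based MPC (STT-MPC) refers to an oracle that must reuse the facet normals, or *template*, which the learner chose before seeing any data. We determine the price of lifting this restriction on an explicit family of stable systems with $d_x\ge4$ states. Among algorithms that certify their inputs with templates of at most $n$ rows, redesigned at most $M$ times, the minimax regret against a tube MPC designed for the true system is
$$\sqrt T+n^{-1/(d_x-3)}\,T^{1/(2-2^{-M})}.$$
This holds for $n\ge 2d_x$, up to a factor $\sqrt{\log T}$, a polynomial in $M$, and constants depending on $d_x$. A fixed template thus has linear regret, and it needs $\Omega(T^{(d_x-3)(1/2-\epsilon)})$ rows to reach regret $O(T^{1/2+\epsilon})$.

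We also study how large a template must be for the algorithm to start. For $m$ vertex matrices of norm at most $\rho<1$, the worst-case number of facets of an invariant polytope grows with the dimension $d$ as $d^{\kappa/2+O(1)}$, where $\kappa=\log m/\log(1/\rho)$. Allowing affine lifts to a larger space changes this to $d^{\kappa/4+O(1)}$.

## 1 Introduction

The regret of learning the unconstrained Linear Quadratic Regulator is known to scale as $\sqrt T$ (Simchowitz & Foster, 2020; Jedra & Proutiere, 2022). The learning community has since turned to constraints. Li et al. (2021) obtain $\tilde O(T^{2/3})$ against safe linear controllers, and $\tilde O(\sqrt T)$ is available for scalar systems (Schiffer & Janson, 2025) and under chance constraints (Hutchinson et al., 2026). Saligrama (2026) shows that regret can be linear when safety prevents the learner from gathering information.

In the control community, hard constraints are commonly enforced with polytopic tubes whose facet normals are computed offline (Lorenzen et al., 2019; Lu et al., 2021). Köhler et al. (2019) compare the complexity and conservatism of such schemes, and Dey & Bhasin (2026) update the tube geometry online. Tranos & Proutiere (2023) connect the two lines of work by stating an $\tilde O(T^{1/2+\epsilon})$ regret bound for STT-MPC (Tranos et al., 2022). Their oracle knows the dynamics but inherits the learner's template, so whatever is lost by choosing the template before learning cancels out of the regret. We know of no regret lower bound that accounts for this loss.

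A template must also support a set that is invariant for all models in the prior. Ahmadi & Jungers (2016) show that the number of facets of such a set is unbounded in fixed dimension, as the stability margin tends to zero; see also Mason et al. (2022). Their results do not give the growth with the dimension at a fixed margin.

In this work, we quantify both costs. Theorem 4.1 gives, for an explicit family of systems, nearly matching regret bounds in terms of the size of the template and the number of redesigns. It implies that the guarantee of STT-MPC cannot be extended to an oracle that designs its own tube, whatever the estimator, excitation, gain or horizon. On the same family, $2d_x$ rows and $O(\log\log T)$ redesigns give regret $\tilde O(\sqrt T)$. The lower bound concerns algorithms that certify their inputs by tubes, rather than all safe algorithms. Theorem 5.1 gives, up to an additive constant, the exponent of the number of facets needed for invariance in high dimension. With one unknown scalar and matrices of norm $0.99$, this exponent exceeds $33$, while $O(d\log d)$ facets suffice once the scalar is known.

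**Notation.** We write $\oplus$ for the Minkowski sum. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. Distances and diameters in parameter space are taken in the $\ell_1$ norm. We set $a_+=\max(a,0)$, $[m]=\{1,\dots,m\}$, and let $\mathrm{clip}_b$ be the projection onto $[-b,b]$.

## 2 Problem Setting

The system is
$$x_{t+1}=A(\theta)x_t+B(\theta)u_t+w_t,$$
with stage cost $x^\top Qx+u^\top Ru$ and $Q,R\succeq0$. We work in the setting of Tranos & Proutiere (2023).

**Assumption 2.1** (Prior). The maps $A$ and $B$ are affine, and the unknown $\theta$ is interior to a known polytope $\Theta_0$. A gain that stabilizes every model in $\Theta_0$ is known.

**Assumption 2.2** (Noise). The $w_t$ are i.i.d. and centered, with covariance proportional to the identity. They are supported in the unit ball, which is contained in a known polytope $\mathcal W$.

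**Assumption 2.3** (Constraints). The pair $(x_t,u_t)$ must remain in a compact polytope $\mathcal C$ that has the origin as an interior point.

The regret $R_T(\pi)$ of an algorithm $\pi$ is its total cost over $t=0,\dots,T-1$, minus that of the oracle of Section 3.4 under the same noise.

## 3 Tube-based Model Predictive Control

### 3.1 Templates and tube algorithms

A *template* is a matrix $\Gamma$ with $d_x$ columns. Let $\Theta\subset\Theta_0$. A *$\Gamma$-tube for $(x,u)$ under $\Theta$* consists of a gain $K$, a horizon $N\ge1$, offsets $v_k$ and sets $X_k=\{x':\Gamma x'\le\alpha_k\}$, with $v_k=0$ and $X_k=X_N$ for $k\ge N$. We require $x\in X_0$ and $u=Kx+v_0$. We also require, for all $k\ge0$, $x'\in X_k$ and $\vartheta\in\Theta$,
$$(x',Kx'+v_k)\in\mathcal C,\qquad \{A(\vartheta)x'+B(\vartheta)(Kx'+v_k)\}\oplus\mathcal W\subset X_{k+1}.\tag{1}$$

Given $T$, let $\mathcal A(n,M,\delta)$ be the class of possibly randomized algorithms with bounded inputs that satisfy the following conditions.

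1. Before observing $x_t$, the algorithm selects a template $\Gamma_t$ with at most $n$ rows.
2. There are at most $M$ times $t\ge1$ with $\Gamma_t\ne\Gamma_{t-1}$.
3. For every true parameter $\theta$, with probability at least $1-\delta$, each $(x_t,u_t)$ with $t<T$ has a $\Gamma_t$-tube under $\{\theta\}$.

**Remark 3.1.** The tube need only exist for the true parameter, and its gain and horizon may change at every step. The linear constraints of STT-MPC imply (1) on its whole confidence set, once the excitation signal is absorbed into $v_0$. The feasibility and coverage guarantees stated for STT-MPC therefore place it in $\mathcal A(n,0,\delta)$, where $n$ is the number of rows of its template.

### 3.2 A family of systems

Let $p\ge1$, $d_x=p+3$ and $x=(z,q,s,y)\in\mathbb R^p\times\mathbb R^3$. The input is scalar, $x_0=0$, and
$$\begin{aligned}
z_{t+1}&=\tfrac12z_t+w^z_t, & q_{t+1}&=u_t+w^q_t,\\
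s_{t+1}&=\tfrac12\theta^\top z_t+q_t+w^s_t,\qquad & y_{t+1}&=s_t-\theta^\top z_t+w_t^y.
\end{aligned}\tag{2}$$
The noise has density $f(w)\propto(1-\|w\|^2)_+^2$, and $\mathcal W=[-1,1]^{d_x}$. This is the law of the first $d_x$ coordinates of a uniform unit vector in $\mathbb R^{p+9}$. Each coordinate therefore has variance $1/(p+9)$, and its mean absolute value $\nu\le1$ satisfies $\nu^2\ge 2/(\pi(p+9))$. With $\omega=\nu/64$, we set
$$\Theta_0=[0,\omega/p]^p,\qquad \mathcal C=\{|u|\le1,\ |y|\le3+8\omega,\ \|x\|_\infty\le4\}.$$
The stage cost is $(q-[z]_1)^2+u^2$. Every $A(\theta)$ has spectral radius $1/2$, so Assumptions 2.1–2.3 hold with the zero gain.

The two paths from $z$ to $y$ cancel:
$$y_{t+3}=u_t+w^q_t+w^s_{t+1}-\theta^\top w^z_{t+1}+w^y_{t+2}.$$
The constraint on $y_{t+3}$ thus holds for all disturbances in $\mathcal W$ exactly when
$$|u_t|\le\beta(\theta):=8\omega-\|\theta\|_1 .$$

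### 3.3 Inputs that a template can certify

A tube sees this cancellation only if one of its normals is aligned with $s-\theta^\top z$. The next lemma quantifies the loss otherwise. It is an instance of the wrapping effect in set propagation (see Kühn, 1998). Write the rows of $\Gamma$ as $\gamma_i=(\gamma_i^z,\gamma_i^q,\gamma_i^s,\gamma_i^y)$, and let
$$\mathcal N(\Gamma)=\{-\gamma_i^z/\gamma_i^s:\ \gamma_i^s\ne0\}\subset\mathbb R^p .$$

**Lemma 3.2.** *In system (2), if $(x,u)$ has a $\Gamma$-tube under $\{\theta\}$, then $\mathcal N(\Gamma)$ is nonempty and*
$$|u|\le\beta(\theta)-\tfrac12\,\mathrm{dist}(\theta,\mathcal N(\Gamma)).$$

*Proof.* Let $A=A(\theta)$, $\Phi=A+BK$, $c_1=Ax+Bu$ and $c_2=\Phi c_1+Bv_1$. By (1),
$$X_1\supset\{c_1\}\oplus\mathcal W,\qquad X_2\supset\{c_2\}\oplus\Phi\mathcal W\oplus\mathcal W .$$
The input constraint on $X_1$ gives $\|K^\top\|_1\le1$. The second inclusion gives
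$$[\alpha_2]_i\ge\gamma_i^\top c_2+\|\Phi^\top\gamma_i\|_1+\|\gamma_i\|_1.\tag{3}$$

Define $g$ by $g^\top x=s-\theta^\top z$. Then $g^\top B=0$ and $g^\top Ax=q$, so $g^\top c_2=u$. The constraint on $y$ in $X_3$ forces $|g^\top x'|\le2+8\omega$ for all $x'\in X_2$. Fix a sign $\varsigma\in\{-1,1\}$. By linear programming duality, there is $h\ge0$ with
$$\sum_ih_i\gamma_i=\varsigma g,\qquad h^\top\alpha_2\le2+8\omega.$$
Hence $\sum_ih_i|\gamma_i^s|\ge1$ and $\sum_ih_i\|\gamma^z_i\|_1\ge\|\theta\|_1$. In particular, $\mathcal N(\Gamma)$ is nonempty. Let $\Delta$ be its distance to $\theta$.

For any row $\gamma$,
$$\Phi^\top\gamma=\big(\tfrac12(\gamma^z+\gamma^s\theta)-\gamma^y\theta,\ \gamma^s,\ \gamma^y,\ 0\big)+\gamma^qK^\top .$$
Since $\|\theta\|_1\le1$ and $\|K^\top\|_1\le1$, we obtain
$$\|\Phi^\top\gamma\|_1+\|\gamma\|_1\ge\tfrac12\|\gamma^z+\gamma^s\theta\|_1+2|\gamma^s|+\|\gamma^z\|_1\ge(2+\Delta/2)|\gamma^s|+\|\gamma^z\|_1 .$$
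Summing (3) with weights $h_i$ yields $2+8\omega\ge\varsigma u+2+\Delta/2+\|\theta\|_1$ for both signs. ∎

We next give a converse. For a finite nonempty set $\mathcal N\subset\Theta_0$, let $\Gamma_{\mathcal N}$ be the template whose $2(p+2+|\mathcal N|)$ rows are the linear forms
$$\pm[z]_i,\qquad\pm q,\qquad\pm y,\qquad\pm(s-\phi^\top z)\quad(\phi\in\mathcal N).$$
For a nonempty compact $\Theta\subset\Theta_0$, put $r_\phi=\max_{\vartheta\in\Theta}\|\vartheta-\phi\|_1$ and
$$\beta(\Theta,\mathcal N)=8\omega-\min_{\phi\in\mathcal N}(\|\phi\|_1+3r_\phi)\ \ge\ 4\omega .$$

**Lemma 3.3.** *In system (2), let $0\le b\le\beta(\Theta,\mathcal N)$. Suppose that $\theta\in\Theta$ and that all inputs before time $t$ lie in $[-b,b]$. Then, for any $N$ and any $v_0,\dots,v_{N-1}\in[-b,b]$, the pair $(x_t,v_0)$ has a $\Gamma_{\mathcal N}$-tube under $\Theta$ with $K=0$ and these offsets.*

*Proof.* Let $X$ be defined by $\|z\|_\infty\le2$, $|q|\le b+1$, $|y|\le3+8\omega$ and
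$$|s-\phi^\top z|\le b+2+\|\phi\|_1+r_\phi\qquad(\phi\in\mathcal N).$$
Then $X\times[-b,b]\subset\mathcal C$. Under $\vartheta\in\Theta$, the successor state satisfies
$$s^+-\phi^\top z^+=\tfrac12(\vartheta-\phi)^\top z+q+w^s-\phi^\top w^z,$$
$$y^+=(s-\phi^\top z)+(\phi-\vartheta)^\top z+w^y .$$
Take $x\in X$, $|u|\le b$ and $w\in\mathcal W$. The bounds on $z$ and $q$ are preserved by (2), and those on $s-\phi^\top z$ by the first identity. With the minimizing $\phi$, the second identity gives $|y^+|\le b+3+\|\phi\|_1+3r_\phi\le3+8\omega$. Thus $X$ is invariant. It contains $x_0=0$ and hence $x_t$, so we may take $X_k=X$ for all $k$. ∎

In particular, the box template $\Gamma_{\{0\}}$ certifies every input sequence bounded by $4\omega$ before anything has been learnt.

### 3.4 The oracle

The oracle knows $\theta$. It uses $K=0$, any fixed horizon $N$, and the template $\Gamma_{\{\theta\}}$, which has $2d_x$ rows. At each step it minimizes, over tubes under $\{\theta\}$, the nominal predicted cost with the Lyapunov terminal weight.

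This is the oracle of Tranos & Proutiere (2023), run with a template suited to $\theta$. Indeed, the cross sections are parallelotopes, for which their multipliers of minimal row sum express (1) exactly.

By induction on $t$, the feasible offsets are exactly $[-\beta(\theta),\beta(\theta)]^N$. One inclusion is Lemma 3.3. The other is Lemma 3.2, applied to the tube shifted by $k$ steps. Up to a constant, the objective is $\sum_{k<N}[(v_k-2^{-k-1}[z_t]_1)^2+v_k^2]$. The oracle therefore applies
$$u_t^\star=\mathrm{clip}_{\beta(\theta)}(\xi_t),\qquad \xi_t:=[z_t]_1/4.\tag{4}$$

## 4 Regret Analysis

We can now state our main result. Suprema are over the interior of $\Theta_0$.

**Theorem 4.1.** *Consider the family of Section 3.2, with $p=d_x-3$, and the oracle of Section 3.4.*

*(i) For all $n\ge1$, $\delta\ge0$, $T\ge2$ and $\pi\in\mathcal A(n,0,\delta)$,*
$$\sup_\theta\mathbb E_\theta[R_T(\pi)]\ge\frac{n^{-1/p}\,(T-2)}{10^4(p+9)}-\delta T-1 .$$
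*This remains true if $\theta$ is revealed to $\pi$ once it has chosen its template.*

*(ii) There are $c,C>0$, depending only on $p$, with the following property. Let $T\ge C$, $n\ge2d_x$, $M\ge0$ and $a=1/(2-2^{-M})$, and set*
$$\mathcal R=\inf_{\pi\in\mathcal A(n,M,T^{-2})}\ \sup_\theta\ \mathbb E_\theta[R_T(\pi)].$$
*Then*
$$c\Big(\sqrt T+\frac{n^{-1/p}\,T^a}{(M+1)^2}\Big)\le\mathcal R\le C\sqrt{\log T}\,\Big(\sqrt T+(M+1)\,n^{-1/p}\,T^a\Big).$$

Hence, for $\epsilon<1/2$, a fixed template needs $\Omega(T^{p(1/2-\epsilon)})$ rows to achieve regret $O(T^{1/2+\epsilon})$. With only $2d_x$ rows, that rate is achieved using $\lceil\log_2(1/\epsilon)\rceil$ redesigns.

The exponent $a$ and the time grid used below come from batched learning (Cesa-Bianchi et al., 2013; Perchet et al., 2016), and the use of fixed checkpoints against data-dependent update times follows Gao et al. (2019). Here the estimate and the controller may change at every step. The restriction enters through Lemma 3.2, which turns a template into an $n$-point quantizer of $\theta$.

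*Proof.* The constants $c,C,J$ depend only on $p$, and $c,C$ may change from line to line.

**Regret decomposition.** The process $z_t$ does not depend on the inputs, and $\|z_t\|_\infty\le2$. Let $\chi_t=(|\xi_t|-\beta(\theta))_+\in[0,1/2]$. Given the history up to $u_t$, the mean of $u_t^2+(q_{t+1}-[z_{t+1}]_1)^2$ is $2(u_t-\xi_t)^2$ plus a term common to all algorithms. By (4),
$$\mathbb E_\theta[R_T]=\sum_{t=0}^{T-2}\mathbb E_\theta[\ell_t]+\mathbb E_\theta[u_{T-1}^2-(u^\star_{T-1})^2],\qquad\ell_t:=2(u_t-\xi_t)^2-2\chi_t^2.\tag{5}$$
We always have $\ell_t\ge-1/2$ and $\ell_0\ge0$. For $\varepsilon\ge0$ and $0\le b\le\beta(\theta)$,
$$|u_t|\le\beta(\theta)-\varepsilon\ \Longrightarrow\ \ell_t\ge4\varepsilon\chi_t,\tag{6}$$
$$u_t=\mathrm{clip}_b(\xi_t)\ \Longrightarrow\ \ell_t\le2(\beta(\theta)-b).\tag{7}$$

Let $\mathcal F_t$ be generated by $x_0,\dots,x_t$ and the algorithm's internal randomness. Since the noise is symmetric, for $t\ge1$,
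$$\mathbb E_\theta[\chi_t\mid\mathcal F_{t-1}]\ge\nu/4-8\omega=\nu/8.\tag{8}$$
The variable $\varepsilon_t=\frac12\min\{\omega,\mathrm{dist}(\theta,\mathcal N(\Gamma_t))\}$ is $\mathcal F_{t-1}$-measurable. When a tube exists at time $t$, Lemma 3.2 and (6) give $\ell_t\ge4\varepsilon_t\chi_t$. Otherwise, $\ell_t\ge4\varepsilon_t\chi_t-1$. Therefore
$$\mathbb E_\theta[R_T]\ge\frac\nu2\sum_{t=1}^{T-2}\mathbb E_\theta[\varepsilon_t]-\delta T-1.\tag{9}$$

**Proof of (i).** An $\ell_1$ ball of radius $r$ has volume $(2r)^p/p!\le(2er/p)^p$. A cube of diameter $h$ has volume $(h/p)^p$. If $\theta$ is uniform on such a cube and independent of a set $\mathcal N$ of at most $n$ points, then
$$\mathbb P(\mathrm{dist}(\theta,\mathcal N)\le r)\le n(2er/h)^p.\tag{10}$$
Draw $\theta$ uniformly from $\Theta_0$. Since $\Gamma_t=\Gamma_0$ is independent of $\theta$, we can apply (10) with $h=\omega$ and $r=\omega n^{-1/p}/(4e)$. This gives $\mathbb E[\varepsilon_t]\ge\omega n^{-1/p}/(16e)$. Averaging (9) over $\theta$ proves (i), because
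$$\frac{\nu\omega}{32e}=\frac{\nu^2}{2048e}\ge\frac1{10^4(p+9)}.$$
The argument is unchanged if the inputs depend on $\theta$.

**Lower bound in (ii).** We first bound the information in the data. The function $\sqrt f$ is Lipschitz with compact support, so
$$1-\int\sqrt{f(w)f(w+v)}\,dw\le C\|v\|^2 .$$
Given a common history, the transition laws under $\theta$ and $\theta'$ are translates of each other by a vector of norm at most $3\|\theta-\theta'\|_1$. Integrating one step at a time, the Hellinger affinity of the two laws on $\mathcal F_t$ is at least $1-Ct\|\theta-\theta'\|_1^2$. Their total variation distance thus satisfies
$$\mathrm{TV}(\mathbb P_\theta|_{\mathcal F_t},\mathbb P_{\theta'}|_{\mathcal F_t})\le J\sqrt t\,\|\theta-\theta'\|_1,\tag{11}$$
where we may assume $J\ge1/\omega$.

For the term $\sqrt T$, let $\theta$ be the center of $\Theta_0$, and let $\theta'=\theta+\varepsilon e_1$ with $\varepsilon=\nu/(16J\sqrt T)$. For large $T$, the point $\theta'$ is interior and $\delta=T^{-2}\le\nu/16$. By Lemma 3.2, the event $\{|u_t|\le\beta(\theta)-\varepsilon\}$ fails with probability at most $\delta$ under $\theta'$. By (11), it fails with probability at most $\nu/8$ under $\theta$. Moreover, under $\theta$ we have $\ell_t\ge0$ with probability at least $1-\delta$. Using (6), (8) and $\chi_t\le1/2$,
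$$\mathbb E_\theta[\ell_t]\ge4\varepsilon(\nu/8-\nu/16)-\delta\qquad(1\le t\le T-2).$$
Then (5) gives $\mathcal R\ge c\sqrt T$ for $T\ge C$.

For the second term, draw $\theta$ uniformly from $\Theta_0$, and set $\tau=1/(4M+4)$. Fix $t\ge1$. Partition $\Theta_0$ into equal cubes whose diameter $h$ lies between $\tau/(2J\sqrt t)$ and $\tau/(J\sqrt t)$. Condition on the cube containing $\theta$, and generate the data from its center instead. By (11), this changes probabilities by at most $\tau$, and it makes $\Gamma_t$ independent of $\theta$. Applying (10) with $r=\tau hn^{-1/p}/(2e)\le\omega$ gives
$$\mathbb P\big(\varepsilon_t\le c\,\tau^2n^{-1/p}t^{-1/2}\big)\le2\tau.\tag{12}$$

Define $T_j=T^{a(2-2^{1-j})}$ for $j=0,\dots,M+1$. Then
$$T_0=1,\qquad T_{M+1}=T,\qquad T_{j+1}=T^a\sqrt{T_j},\qquad T_{j+1}/T_j\ge T^{a2^{-M}} .$$
If $T^{a2^{-M}}<8$, then $T^a\le\sqrt{8T}$ and the bound already proved suffices. Otherwise, for $0\le j\le M$, let $I_j$ be the set of integers $t\le T-2$ in $[T_j,T_{j+1})$. It has at least $T_{j+1}-T_j-2\ge T_{j+1}/2$ elements.

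By (12) and a union bound, with probability at least $1/2$ we have $\varepsilon_{\lceil T_j\rceil}\ge c\tau^2n^{-1/p}T_j^{-1/2}$ for all $j\le M$. There are $M+1$ disjoint blocks and at most $M$ redesigns, so the template is constant on some block $I_j$. On the event just described, that block contributes
$$\sum_{t\in I_j}\varepsilon_t\ge c\,\tau^2n^{-1/p}\,T_{j+1}/\sqrt{T_j}=c\,\tau^2n^{-1/p}\,T^a .$$
Averaging (9) over $\theta$ gives $\mathcal R\ge c(M+1)^{-2}n^{-1/p}T^a-2$. Together with $\mathcal R\ge c\sqrt T$, this proves the lower bound.

**Upper bound in (ii).** For odd $k$, the observable vector
$$(p+9)\,(z_k-\tfrac12z_{k-1})(s_k-y_{k+1})=(p+9)\,w^z_{k-1}(\theta^\top z_k-w_k^y)$$
is bounded, and its conditional mean given $w_0,\dots,w_{k-2}$ is $\theta$. For $t\ge3$, let $\hat\theta_t$ be the average of these vectors over odd $k\le t-2$. By the Azuma–Hoeffding inequality, the event
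$$\mathcal G=\{\|\hat\theta_t-\theta\|_\infty\le C\sqrt{\log(T)/t}\ \text{ for all }3\le t<T\}$$
has probability at least $1-T^{-2}$.

Set $\Theta_1=\Theta_2=\Theta_0$. For $t\ge3$, let $\Theta_t$ be the intersection of $\Theta_{t-1}$ with the confidence cube around $\hat\theta_t$. If this is empty, take any single point of $\Theta_{t-1}$. The $\Theta_t$ are nested boxes, known before $x_t$ is observed, with diameter at most $D_t=C\sqrt{\log(T)/(t+1)}$. On $\mathcal G$, they all contain $\theta$. Let $k_0=\lfloor(n/2-p-2)^{1/p}\rfloor\ge cn^{1/p}$.

> **Algorithm 1** (Tube control with template redesign). For $t=0,\dots,T-1$:
>
> 1. If $t\in\{0,\lceil T_1\rceil,\dots,\lceil T_M\rceil\}$, split $\Theta_t$ into $k_0^p$ equal boxes, $k_0$ along each axis. Let $\mathcal N$ be the set of their centers, and set $t'=t$.
> 2. Set $\Gamma_t=\Gamma_{\mathcal N}$ and $\bar r_t=D_t+D_{t'}/k_0$.
> 3. Set $b_t=(8\omega-\max_{\vartheta\in\Theta_t}\|\vartheta\|_1-4\bar r_t)_+$ and apply $u_t=\mathrm{clip}_{b_t}(\xi_t)$.

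The template has at most $n$ rows and changes at most $M$ times. Some $\phi\in\mathcal N$ is within $\bar r_t$ of every point of $\Theta_t$, so $b_t\le\beta(\Theta_t,\mathcal N)$. The sequence $b_t$ is nondecreasing, so Lemma 3.3 provides a tube at every step on $\mathcal G$. Thus the algorithm belongs to $\mathcal A(n,M,T^{-2})$.

On $\mathcal G$ we also have $0\le\beta(\theta)-b_t\le5\bar r_t$. Outside $\mathcal G$, we have $\ell_t\le1/2$. By (5) and (7),
$$\mathbb E_\theta[R_T]\le10\sum_{t<T}\bar r_t+2\le C\sqrt{\log T}\Big(\sqrt T+n^{-1/p}\sum_{j=0}^M\frac{T_{j+1}}{\sqrt{T_j}}\Big).$$
Each term of the last sum equals $T^a$, which completes the proof. ∎

## 5 A High-dimensional Example

In system (2), a box is enough to start the algorithm. We now construct systems for which starting it already requires a very large template.

Let $\Phi_1,\dots,\Phi_m$ be $d\times d$ matrices. A polytope $X$ with the origin in its interior is *invariant* if $\Phi_jX\subset X$ for all $j$. It is *contractive* if $\Phi_jX\subset\lambda X$ for all $j$ and some $\lambda<1$.

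One may try to save facets by adding variables. A *lifted invariant polytope* is a full-dimensional polytope $\Xi\subset\mathbb R^D$, together with affine maps $\Psi_j$ sending $\Xi$ into itself and an affine surjection $\Pi:\mathbb R^D\to\mathbb R^d$, such that $\Pi\circ\Psi_j=\Phi_j\circ\Pi$.

For a word $\sigma=(\sigma_1,\dots,\sigma_k)$ over $[m]$, we write $|\sigma|=k$ and $\Phi_\sigma=\Phi_{\sigma_1}\cdots\Phi_{\sigma_k}$. We use the same notation for other families of matrices.

**Theorem 5.1.** *Fix $m\ge2$, $\rho\in(0,1)$ and $\epsilon>0$, and let $\kappa=\log m/\log(1/\rho)$.*

*(i) If $d\ge2$ and $\|\Phi_j\|\le\rho$ for all $j$, there is a contractive polytope with at most $4d^{\kappa/2+1}$ facets. There is also a lifted invariant polytope with at most $10m\,d^{\kappa/4+1}$ facets.*

*(ii) For every sufficiently large $d$, there are orthogonal matrices $U_1,\dots,U_m$ such that, for $\Phi_j=\rho U_j$, every invariant polytope has at least $n_0=d^{\kappa/2-1-\epsilon}$ facets. Every lifted invariant polytope has at least $\sqrt{n_0}$ facets.*

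*(iii) Let a system satisfy Assumptions 2.1–2.3, with $\Theta_0$ a simplex with $m$ vertices. Suppose that, at the $j$-th vertex, $d$ of its coordinates evolve as $\zeta_{t+1}=\rho U_j\zeta_t+w_t^\zeta$, with $U_j$ as in (ii). Then any tube under $\Theta_0$ has a template with at least $n_0$ rows, whatever its gain and horizon.*

For $m=2$ there is one unknown scalar, and $\rho=0.99$ gives $\kappa/2\approx34.5$. The Euclidean ball is nevertheless contractive.

The first construction in (i) is the classical one by preimages (Blanchini & Miani, 2008), and (ii) shows that it is optimal up to a factor $d^{2+o(1)}$. The lifted construction combines images and preimages, in the spirit of path-complete Lyapunov functions (Ahmadi et al., 2014).

The lower bound uses cancellation among products of random orthogonal matrices, as in quantum expanders (Hastings, 2007). We need this cancellation for all nonnegative weights at once.

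**Lemma 5.2.** *Let $k\ge1$ and $d_0$ be integers such that $L=\lfloor d_0/(k\log m)\rfloor\ge1$, and set $\eta=2e^{\sqrt{6mk}}/\sqrt L$. There are orthogonal $d_0\times d_0$ matrices $V_{i,j}$, $i\in[k]$, $j\in[m]$, whose products $V_\sigma=V_{1,\sigma_1}\cdots V_{k,\sigma_k}$ satisfy*
$$\Big\|\sum_{\sigma\in[m]^k}h_\sigma V_\sigma\Big\|\le\eta\Big(\sum_\sigma h_\sigma+L\max_\sigma h_\sigma\Big)\qquad\text{for all }h\ge0.\tag{13}$$

*Proof.* Draw the $V_{i,j}$ independently from the Haar measure. For a Haar matrix $V$ and unit vectors $x,y$, comparison with Gaussian moments gives $\mathbb E e^{\lambda y^\top Vx}\le e^{\lambda^2/(2d_0)}$. For matrices $Y,Z$ of equal size, the singular values of $ZY^\top$ sum to at most $\|Y\|_F\|Z\|_F$. The singular value decomposition and Jensen's inequality then give
$$\mathbb E e^{\lambda\langle Y,VZ\rangle}\le\exp\big(\lambda^2\|Y\|_F^2\|Z\|_F^2/(2d_0)\big).\tag{14}$$

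Fix matrices $Z_1,\dots,Z_m$ with $F=\sum_j\|Z_j\|_F^2>0$. Let $Y_j=\sum_{l\le j}V_lZ_l$, where the $V_l$ are independent Haar matrices. Then $\|Y_j\|_F^2\le mF$ and
$$\|Y_m\|_F^2=F+2\sum_j\langle Y_{j-1},V_jZ_j\rangle.$$
Use $r^\mu\le e^{\mu(r-1)}$ with $r=\|Y_m\|_F^2/F$, and apply (14) conditionally to each term with $\lambda=2\mu/F$. For $\mu>0$, this gives
$$\mathbb E\|Y_m\|_F^{2\mu}\le F^\mu e^{2m\mu^2/d_0}.\tag{15}$$
The inequality is trivial when $F=0$.

Now fix a unit vector $x$ and a set $S\subset[m]^k$ with $|S|\le L$. For $|\sigma|=k$, put $y_\sigma=x$ if $\sigma\in S$, and $y_\sigma=0$ otherwise. For $|\sigma|=i-1<k$, put $y_\sigma=\sum_jV_{i,j}y_{\sigma j}$. Let $F_i=\sum_{|\sigma|=i}\|y_\sigma\|^2$. Then $F_k=|S|$ and $F_0=\|\sum_{\sigma\in S}V_\sigma x\|^2$.

At level $i$, apply (15) with $Z_j$ the matrix with columns $(y_{\sigma j})_{|\sigma|=i-1}$. These matrices are independent of $V_{i,1},\dots,V_{i,m}$. Iterating gives $\mathbb E F_0^\mu\le L^\mu e^{2mk\mu^2/d_0}$. Markov's inequality, optimized over $\mu$, yields
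$$\mathbb P\big(F_0>Le^{\sqrt{24mk}}\big)\le e^{-3d_0}.$$

There are at most $m^{kL}\le e^{d_0}$ nonempty sets $S$ of size at most $L$. The unit sphere has a $1/2$-net of size at most $5^{d_0}$. Since $5e<e^3$, some realization satisfies $\|\sum_{\sigma\in S}V_\sigma\|\le\eta L$ for all these sets.

Splitting an arbitrary $S$ into pieces of size at most $L$ gives $\|\sum_{\sigma\in S}V_\sigma\|\le\eta(|S|+L)$. Integrating over the level sets $S=\{\sigma:h_\sigma>r\}$, for $0\le r<\max_\sigma h_\sigma$, proves (13). ∎

*Proof of Theorem 5.1.*

**Construction for (ii).** Let $\epsilon'=\min\{1/4,\epsilon/(2\kappa)\}$, and apply Lemma 5.2 with
$$k=\Big\lfloor\frac{(1/2-\epsilon')\log d}{\log(1/\rho)}\Big\rfloor,\qquad d_0=\lfloor d/k\rfloor .$$
Then $\eta=d^{-1/2+o(1)}$, $\rho^k\ge d^{-1/2+\epsilon'}$ and $L\le d$. For large $d$, it follows that
$$\rho^k\ge2\eta,\qquad m^k/L\ge n_0.\tag{16}$$

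Split $\mathbb R^d$ orthogonally into $k$ copies $E_0,\dots,E_{k-1}$ of $\mathbb R^{d_0}$ and a remainder, and set $E_k=E_0$. Let $U_j$ map $E_i$ to $E_{i-1}$ by $V_{i,j}$ for each $i\in[k]$, and let it fix the remainder. If $|\sigma|=k$, then $U_\sigma$ maps $E_0$ to itself and acts there as $V_\sigma$. For a concatenation $\sigma$ of several words of length $k$, we write $V_\sigma$ for the corresponding product.

**A bound for nonnegative representations.** Suppose that there are entrywise nonnegative $n\times n$ matrices $H_j$, and real matrices $P,S$, with
$$\rho^{|\sigma|}U_\sigma=PH_\sigma S\qquad\text{for every word }\sigma.\tag{17}$$
We claim the following.

- (a) If $H_j\mathbf 1\le\mathbf 1$ for all $j$, then $n\ge n_0$.
- (b) If every entry of every $H_\sigma$ is at most $1$, then $n^2\ge n_0$.

Let $P_i$ be the $E_0$ component of the $i$-th column of $P$, and $S_l$ that of the $l$-th row of $S$. Let $|\sigma|=kr$ for an integer $r\ge1$. Taking the inner product of the $E_0$ block of (17) with $V_\sigma$ gives
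$$\rho^{kr}d_0=\sum_{i,l}H_\sigma(i,l)\,P_i^\top V_\sigma S_l.\tag{18}$$
Define the blocks and the scalar matrix
$$W_{il}=m^{-k}\sum_{|\sigma|=k}H_\sigma(i,l)V_\sigma,\qquad G(i,l)=\|W_{il}\|.$$
The average of $H_\sigma(i,l)V_\sigma$ over words of length $kr$ equals $\sum W_{ii_1}W_{i_1i_2}\cdots W_{i_{r-1}l}$, where the sum runs over the intermediate indices. Its norm is at most $G^r(i,l)$. Averaging (18) therefore gives
$$\rho^{kr}d_0\le\sum_{i,l}G^r(i,l)\|P_i\|\|S_l\|.$$
Letting $r\to\infty$, the spectral radius of $G$ is at least $\rho^k\ge2\eta$.

On the other hand, let $\bar H$ be the average of $H_\sigma$ over $|\sigma|=k$. By (13),
$$G(i,l)\le\eta\Big(\bar H(i,l)+Lm^{-k}\max_{|\sigma|=k}H_\sigma(i,l)\Big).$$
In case (a), the row sums of $G$ are at most $\eta(1+nLm^{-k})$, so $n\ge m^k/L$.

In case (b), pick a maximizing word for each of the $n^2$ entries. The matrix of maxima is entrywise at most the sum of the corresponding $H_\sigma$. Hence $G\le\eta(1+n^2Lm^{-k})\tilde H$, where $\tilde H$ is a convex combination of the $H_\sigma$. All powers of $\tilde H$ have entries at most $1$, so its spectral radius is at most $1$. Thus $n^2\ge m^k/L$. Both claims now follow from (16).

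**Proof of (ii).** Write an invariant polytope with $n$ facets as $\{x:\Gamma x\le\mathbf 1\}$. Farkas' lemma gives $H_j\ge0$ with $H_j\Gamma=\Gamma\Phi_j$ and $H_j\mathbf 1\le\mathbf 1$. The polytope is bounded, so $\Gamma$ has a left inverse $\Gamma^\dagger$. Then $\Phi_\sigma=\Gamma^\dagger H_\sigma\Gamma$, and (a) applies.

For a lifted invariant polytope, let $\psi(x)\in\mathbb R^n$ list the affine slack functions of its facets, each scaled to have maximum $1$ on $\Xi$. Every affine function that is nonnegative on $\Xi$ is a nonnegative combination of these. Hence $\psi\circ\Psi_j=H_j\psi$ for some $H_j\ge0$, and $\Pi=P\psi$ for some real matrix $P$.

At a point of $\Xi$ where $\psi_l=1$, the inequality $[H_\sigma\psi]_i\le1$ gives $H_\sigma(i,l)\le1$. Choose $x^{(i)}\in\mathbb R^D$ with $\Pi x^{(i)}=e_i$, and let $S$ have columns $\psi(x^{(i)})$. Then (17) holds, and (b) applies.

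**Proof of (iii).** Let $\bar\Phi_j$ be the closed-loop matrices at the vertices. The terminal set is nonempty and compact, and $\bar\Phi_jX_N\oplus\mathcal W\subset X_N$. The sets $\bigoplus_{i<r}\bar\Phi_j^i\mathcal W$ therefore have bounded diameter, which forces $\bar\Phi_j^i\to0$. Hence $0\in X_N$, and so $\mathcal W\subset X_N$.

Thus $X_N$ is an invariant polytope for the $\bar\Phi_j$. As in (ii), we obtain $\bar\Phi_\sigma=\Gamma^\dagger H_\sigma\Gamma$ with $H_j\ge0$ and $H_j\mathbf 1\le\mathbf 1$, where $\Gamma$ lists its normalized facets. The $\zeta$ block of $\bar\Phi_\sigma$ is $\rho^{|\sigma|}U_\sigma$, so (a) applies.

**Proof of (i).** Now let $k$ be the least integer with $\rho^k\sqrt d<1$, and let $\lambda=\rho d^{1/(2k)}<1$. Define
$$X=\{x:\|\Phi_\sigma x\|_\infty\le\lambda^{|\sigma|}\text{ for all }|\sigma|<k\}.$$
For $x\in X$ and $|\sigma|=k$, we have $\|\Phi_\sigma x\|_\infty\le\rho^k\sqrt d=\lambda^k$. Hence $\Phi_jX\subset\lambda X$. The number of facets is at most $4dm^{k-1}\le4d^{\kappa/2+1}$. For a single known matrix, the same construction uses $2dk=O(d\log d)$ facets.

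For the lifted bound, let $r$ be the least integer with $\rho^{2r}\sqrt d\le1$. Let $\Sigma$ be the simplex of probability vectors $\mu$ on $\{\pm e_1,\dots,\pm e_d\}$. Their means $\bar\mu$ fill the $\ell_1$ unit ball. We use two kinds of pieces.

- For each word with $|\sigma|<r$, take a copy $\Sigma_\sigma$ of $\Sigma$, on which $\Pi\mu=\Phi_\sigma\bar\mu$.
- For $0\le l\le r$, let $\mathcal Y_l$ be the polytope of families $(\mu_\sigma)_{|\sigma|\le l}$ in $\Sigma$ with $\rho^{|\sigma|}\bar\mu_\sigma=\Phi_\sigma\bar\mu_\emptyset$. On it, set $\Pi\mu=\rho^{-l}\bar\mu_\emptyset$. We identify $\mathcal Y_0$ with $\Sigma_\emptyset$.

For $l\ge1$, let $\Psi_j$ send $(\mu_\sigma)\in\mathcal Y_l$ to $(\mu_{\sigma j})\in\mathcal Y_{l-1}$. For $|\sigma|<r-1$, let it send $\Sigma_\sigma$ identically to $\Sigma_{j\sigma}$. For $|\sigma|=r-1$, let it send each vertex $e$ of $\Sigma_\sigma$ to a family in $\mathcal Y_r$ with means
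$$\bar\mu_{\sigma'}=\rho^{r-|\sigma'|}\Phi_{\sigma'}\Phi_{j\sigma}e,$$
and extend it affinely. Such a family exists because these vectors have $\ell_1$ norm at most $\rho^{2r}\sqrt d\le1$. In each case, $\Pi\circ\Psi_j=\Phi_j\circ\Pi$.

Let $\Xi$ be the free join of the pieces, that is, their convex hull after they are placed in affinely independent subspaces. The maps $\Psi_j$ and $\Pi$ extend affinely to the affine hull of $\Xi$. The extension of $\Pi$ is onto, since $\Pi(\Sigma_\emptyset)$ is the $\ell_1$ ball. Facet counts add under free joins, so $\Xi$ has at most
$$2dm^r+\sum_{l=1}^r4dm^l\le10dm^r\le10m\,d^{\kappa/4+1}$$
facets. ∎

## 6 Conclusions

We measured two costs of choosing a tube template before learning. On an explicit family, a fixed template has linear regret against a tube MPC designed for the true system, and adding facets reduces the slope only as $n^{-1/(d_x-3)}$. On that family, $O(\log\log T)$ redesigns of a parallelotope template restore regret $\tilde O(\sqrt T)$. We also determined, up to an additive constant, the exponent governing the size of invariant polytopes at a fixed Euclidean contraction rate, with and without lifting.

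Our regret upper bound uses the structure of system (2), and we do not know whether so few redesigns suffice for general systems. The additive constants in the exponents of Theorem 5.1 also remain open.

## References

Ahmadi, A. A. and Jungers, R. M. Lower bounds on complexity of Lyapunov functions for switched linear systems. *Nonlinear Analysis: Hybrid Systems*, 2016.

Ahmadi, A. A., Jungers, R. M., Parrilo, P. A., and Roozbehani, M. Joint spectral radius and path-complete graph Lyapunov functions. *SIAM J. Control Optim.*, 2014.

Blanchini, F. and Miani, S. *Set-Theoretic Methods in Control*. Birkhäuser, 2008.

Cesa-Bianchi, N., Dekel, O., and Shamir, O. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.

Dey, A. and Bhasin, S. Adaptive tube MPC: Beyond a common quadratically stabilizing feedback gain. arXiv:2603.15912, 2026.

Gao, Z., Han, Y., Ren, Z., and Zhou, Z. Batched multi-armed bandits problem. *NeurIPS*, 2019.

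Hastings, M. B. Random unitaries give quantum expanders. *Phys. Rev. A*, 2007.

Hutchinson, S., Jiang, N., and Alizadeh, M. Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator. arXiv:2604.22158, 2026.

Jedra, Y. and Proutiere, A. Minimal expected regret in linear quadratic control. *AISTATS*, 2022.

Köhler, J., Andina, E., Soloperto, R., Müller, M. A., and Allgöwer, F. Linear robust adaptive model predictive control: Computational complexity and conservatism. arXiv:1909.01813, 2019.

Kühn, W. Rigorously computed orbits of dynamical systems without the wrapping effect. *Computing*, 1998.

Li, Y., Das, S., Shamma, J., and Li, N. Safe adaptive learning-based control for constrained linear quadratic regulators with regret guarantees. arXiv:2111.00411, 2021.

Lorenzen, M., Cannon, M., and Allgöwer, F. Robust MPC with recursive model update. *Automatica*, 2019.

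Lu, X., Cannon, M., and Koksal-Rivet, D. Robust adaptive model predictive control: Performance and parameter estimation. *Int. J. Robust Nonlinear Control*, 2021.

Mason, P., Chitour, Y., and Sigalotti, M. On universal classes of Lyapunov functions for linear switched systems. arXiv:2208.09179, 2022.

Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. Batched bandit problems. *Ann. Statist.*, 2016.

Saligrama, V. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.

Schiffer, B. and Janson, L. Foundations of safe online reinforcement learning in the linear quadratic regulator: $\sqrt T$-regret. arXiv:2504.18657, 2025.

Simchowitz, M. and Foster, D. J. Naive exploration is optimal for online LQR. *ICML*, 2020.

Tranos, D. and Proutiere, A. Sub-linear regret in adaptive model predictive control. arXiv:2310.04842, 2023.

Tranos, D., Russo, A., and Proutiere, A. Self-tuning tube-based model predictive control. arXiv:2210.00502, 2022.
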